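# Quantified Multimodal Logics in Simple Type Theory: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benzmüller and Paulson state that their embedding of quantified multimodal logic in simple type theory is sound and complete for QKπ semantics. This cannot be proved as stated: we give a counterexample to soundness, which applies even to QKπ⁺ models. We then derive three positive results from one lemma. The original embedding is complete for all formulas. It is sound for formulas whose propositional quantifiers are all universal in polarity. With a guard on the propositional quantifier and comprehension axioms, it is sound and complete for all formulas. For finite signatures and countably many variables of each sort, one sentence using an extra base type and auxiliary constants can replace these axioms.

## 1 Motivation

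A propositional quantifier can range over a domain supplied by a modal model, or over a domain supplied by the type theory that hosts the modal logic. The main theorem of Benzmüller and Paulson [3] asserts that the two choices give the same valid formulas. For a quantified multimodal formula $s$ with embedding $\dot s$, it reads

$$\models^{\mathrm{QK}\pi}s\quad\text{if and only if}\quad\models^{\mathrm{STT}}\mathrm{valid}\ \dot s. \tag{$*$}$$

Completeness is the implication from left to right, and soundness is its converse. Their proof translates models in both directions, with an induction for each. For soundness it needs a Henkin model whose propositions are exactly those of a given QKπ model.

Such a Henkin model need not exist, and **the soundness half of $(*)$ is false**. We therefore cannot prove $(*)$ at its stated strength. We prove the following instead.

- A formula with one modality and two propositional quantifiers refutes soundness (Theorem 1).
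- Soundness holds when every propositional $\forall$ lies under an even number of negations (Theorem 2). This covers first-order and propositional multimodal logic.
- Completeness holds at full strength, even under the weaker hypothesis of QKπ⁺-validity (Theorem 3).
- If the propositional quantifier is guarded and comprehension is assumed for the guard, both directions hold for the whole language and the unchanged QKπ semantics (Theorem 4).

The simplification is to treat the propositional domain as the value of a predicate, rather than as the domain of a type. Then the only models of type theory we have to build are standard ones, which exist automatically. A single induction relates the two logics, in both directions and for both embeddings.

The closest earlier work is by Benzmüller [2]. He restricts faithfulness to models whose propositional domains come from Henkin models, and notes that the earlier statement omitted this condition. He points to nominals and successor sets as the cause, observes that the first-order fragments are unaffected, and reports a separating sentence in a higher-order modal language. We claim no priority for the failure of $(*)$, and we have not compared our countermodel with his.

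Mechanized faithfulness proofs exist for propositional modal logic [1], first-order modal logic [4] and monadic second-order logic [5]. The maximal embedding in [5] already has an explicit domain of admissible sets and is verified by one induction, but it passes variable assignments as arguments. The minimal embedding there uses the binders of the host logic, and its treatment needs a substitution calculus and a Löwenheim–Skolem theorem. Theorems 2–4 keep the host's binders and need neither tool.

Our ingredients are known. Relativization with comprehension axioms goes back to Henkin [11]. The completeness argument condenses the one in [3]. The counterexample adapts, from memory, a successor-set formula of Ding and Li [8], and uses the familiar algebra of finite and cofinite sets.

Section 2 fixes notation and Section 3 defines the embeddings. Section 4 contains the counterexample and the corrected theorems. Section 5 is a supplement that removes the need for infinitely many axioms.

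## 2 Preliminaries

### 2.1 Simple Type Theory

Types are generated by $\to$ from $o$ (truth values), $\iota$ (individuals) and $\mu$ (worlds). We abbreviate $\mu\to o$ by $\sigma$. Terms are simply typed $\lambda$-terms with the logical constants $\neg$, $\vee$, $=$ and $\Pi$.

A *Henkin model* $H=\langle\{D_\alpha\},I\rangle$ has nonempty domains, where $D_o=\{T,F\}$ and $D_{\alpha\to\beta}$ is a set of functions from $D_\alpha$ to $D_\beta$. The map $I$ interprets the constants and gives the logical ones their usual meaning. The usual evaluation clauses must give each term $t_\alpha$ a value $\mathcal V_g\,t\in D_\alpha$ under each assignment $g$. We identify sets and relations with their curried characteristic functions.

A model is *standard* if all its function domains are full. Any nonempty base domains, with any well-typed values for the nonlogical constants, determine a standard model. Standard models are Henkin models.

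We write $H\models A$ if $\mathcal V_g\,A=T$ for all $g$. We write $\Gamma\models^{\mathrm{STT}}A$ if $H\models A$ for every Henkin model $H$ of $\Gamma$.

### 2.2 Quantified Multimodal Logic

We use the definitions of [3], which build on Fine [9] and Fitting [10]. Fix individual variables $X\in\mathrm{IV}$, propositional variables $P\in\mathrm{PV}$, predicate symbols $k\in\mathrm{SYM}$ and modal indices $r\in S$. The formulas are

$$s,t::=P\mid k(X^1,\dots,X^n)\mid\neg s\mid s\vee t\mid\Box_r s\mid\forall X\,s\mid\forall P\,s.$$

The symbols $\wedge$, $\supset$ and $\exists$ are the usual abbreviations.

A *QKπ⁻ model* $M=(W,(R_r),D,\mathcal P,(I_w))$ consists of nonempty sets $W$ and $D$, binary relations $R_r$ on $W$, a nonempty family $\mathcal P$ of subsets of $W$, and relations $I_w(k)\subseteq D^n$ for $w\in W$ and $n$-ary $k$. We write $R_r[w]$ for the set of $R_r$-successors of $w$.

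A *valuation* $g$ sends individual variables to elements of $D$ and propositional variables to subsets of $W$. It is *admissible* if these subsets all lie in $\mathcal P$. The *truth set* $\|s\|_g=\|s\|^M_g$ is defined by

$$\begin{aligned}
\|P\|_g&=g(P), &\|k(\vec X)\|_g&=\{w\mid g(\vec X)\in I_w(k)\},\\
\|\neg s\|_g&=W\setminus\|s\|_g, &\|s\vee t\|_g&=\|s\|_g\cup\|t\|_g,\\
\|\forall X\,s\|_g&=\bigcap_{d\in D}\|s\|_{[d/X]g}, &\|\forall P\,s\|_g&=\bigcap_{A\in\mathcal P}\|s\|_{[A/P]g},\\
\|\Box_r s\|_g&=\{w\mid R_r[w]\subseteq\|s\|_g\}.
\end{aligned}$$

It depends on $g$ only through the free variables of $s$.

We call $M$ a *QKπ model* if $\|t\|_g\in\mathcal P$ for all formulas $t$ and all admissible $g$. It is a *QKπ⁺ model* if, in addition, each world lies in a minimal nonempty member of $\mathcal P$.

A formula $s$ is *valid in $M$* if $\|s\|_g=W$ for all admissible $g$. Validity in all QKπ models is written $\models^{\mathrm{QK}\pi}s$, and likewise for the other two classes.

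## 3 Embedding Quantified Multimodal Logic with a Guard

We regard individual variables as variables of type $\iota$ and propositional variables as variables of type $\sigma$. Each $k$ becomes a constant of type $\iota^n\to\sigma$, and each $r$ a constant of type $\mu\to\sigma$. A *guard* is a closed term $G$ of type $\sigma\to o$.

**Definition 1 (Modal operators and validity).**

$$\begin{aligned}
\boldsymbol\neg&=\lambda\phi_\sigma\,\lambda U_\mu.\ \neg(\phi\,U)\\
\boldsymbol\vee&=\lambda\phi_\sigma\,\lambda\psi_\sigma\,\lambda U_\mu.\ \phi\,U\vee\psi\,U\\
\boldsymbol\Box&=\lambda R_{\mu\to\sigma}\,\lambda\phi_\sigma\,\lambda U_\mu.\ \forall V_\mu\,(R\,U\,V\supset\phi\,V)\\
\boldsymbol\Pi^\iota&=\lambda\Phi_{\iota\to\sigma}\,\lambda U_\mu.\ \forall X_\iota\ \Phi\,X\,U\\
\boldsymbol\Pi^G&=\lambda\Phi_{\sigma\to\sigma}\,\lambda U_\mu.\ \forall P_\sigma\,(G\,P\supset\Phi\,P\,U)\\
\mathrm{valid}&=\lambda\phi_\sigma.\ \forall U_\mu\ \phi\,U
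\end{aligned}$$

**Definition 2 (Plain and guarded embedding).** The term $s^G$ of type $\sigma$ arises from $s$ by reading $k(\vec X)$ as an application and replacing $\neg$, $\vee$, $\Box_r$, $\forall X$ and $\forall P$ by $\boldsymbol\neg$, $\boldsymbol\vee$, $\boldsymbol\Box\,r$, $\boldsymbol\Pi^\iota\lambda X$ and $\boldsymbol\Pi^G\lambda P$. We use two guards.

- The *plain embedding* is $\dot s=s^{\mathsf{all}}$, where $\mathsf{all}=\lambda P_\sigma.\,P=P$.
- The *guarded embedding* is $s^{\mathsf{prop}}$, where $\mathsf{prop}$ is a new constant.

The embedding of [3] omits the premise $G\,P$. Since $\mathsf{all}\,P$ is always true, it has the same value as $\dot s$ in every Henkin model.

**Example.** Write $\Box$ for a fixed $\Box_r$, and let

$$\theta=\exists P\,\bigl(\Box P\wedge\forall Q\,(\Box Q\supset\Box\Box(P\supset Q))\bigr).$$

With $\subseteq$ for pointwise implication, $\mathrm{valid}\ \dot\theta$ is equivalent to

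$$\forall U\,\exists P\,\Bigl(r\,U\subseteq P\ \wedge\ \forall Q\,\bigl(r\,U\subseteq Q\supset\forall V\,\forall V'\,((r\,U\,V\wedge r\,V\,V'\wedge P\,V')\supset Q\,V')\bigr)\Bigr).$$

The term $r\,U$ is a witness for $P$. Hence $\models^{\mathrm{STT}}\mathrm{valid}\ \dot\theta$.

## 4 Soundness and Completeness of the Embeddings

We first show that $(*)$ needs correction.

**Theorem 1 (Failure of unrestricted soundness).** *The formula $\mathrm{valid}\ \dot\theta$ holds in all Henkin models, but $\theta$ is neither QKπ⁺-valid nor QKπ-valid.*

**Proof:** The first assertion is the Example. For the second, let $W=\mathbb N$ and let $\mathcal P$ consist of the finite and the cofinite sets. Put

$$R_r[0]=\{1,3,5,\dots\},\qquad R_r[1]=\mathbb N,\qquad R_r[n]=\emptyset\quad(n\ge2).$$

Let $D$ be a singleton. All other accessibility relations and all predicates are empty.

Suppose that $m,n\ge2$, that $g$ and $h$ are admissible, and that $m\in g(P)\Leftrightarrow n\in h(P)$ for every $P$ free in $t$. We claim that $m\in\|t\|_g\Leftrightarrow n\in\|t\|_h$, by induction on $t$. Variables are covered by the hypothesis. Predicate atoms are false at both worlds, and boxed formulas are true at both. The cases $\neg$, $\vee$ and $\forall X$ are immediate. For $\forall P$, a refuting value $A$ at $m$ is matched at $n$ by $\mathbb N$ if $m\in A$ and by $\emptyset$ otherwise. The same works with $m$ and $n$ exchanged.

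Now take $g=h$. Only finitely many $P$ are free in $t$, and each $g(P)$ is finite or cofinite. By the claim, all sufficiently large worlds agree on $t$, so $\|t\|_g\in\mathcal P$. Since $\mathcal P$ contains all singletons, we have a QKπ⁺ model.

Suppose $A\in\mathcal P$ witnesses $\theta$ at $0$. Then $A$ contains every odd number, so it is cofinite and contains an even number $n$. Give $Q$ the value $A\setminus\{n\}\in\mathcal P$. Then $\Box Q$ holds at $0$. But $\Box\Box(P\supset Q)$ fails there, because $0\,R_r\,1\,R_r\,n$. This is a contradiction. ∎

The faulty step in [3] is the construction of the Henkin model $H^Q$, which requires both $D_\sigma=\mathcal P$ and $Ir=R_r$. In our model this would put the set $(Ir)(0)$ of odd numbers into $\mathcal P$. Adding axioms to the plain embedding cannot help, since $\mathrm{valid}\ \dot\theta$ would still follow.

The positive results rest on two definitions and one lemma.

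**Definition 3 (Modal model of a Henkin model).** Let $H$ be a Henkin model in which the guard $G$ denotes a nonempty set. The QKπ⁻ model $H^G$ is given by

$$W=D_\mu,\quad R_r=Ir,\quad D=D_\iota,\quad\mathcal P=\mathcal V\,G,\quad I_w(k)=\{\vec d\mid(Ik)\,\vec d\,w=T\}.$$

Every assignment in $H$ restricts to a valuation in $H^G$, which we denote by the same letter. Every admissible valuation arises in this way, because $\mathcal P\subseteq D_\sigma$.

**Definition 4 (Standard model of a modal model).** For a QKπ⁻ model $M$, let $\mathrm{St}(M)$ be the standard model with

$$D_\mu=W,\quad Ir=R_r,\quad D_\iota=D,\quad I\,\mathsf{prop}=\mathcal P,\quad(Ik)\,\vec d=\{w\mid\vec d\in I_w(k)\}.$$

Other constants receive arbitrary values. By construction $\mathrm{St}(M)^{\mathsf{prop}}=M$, while $\mathrm{St}(M)^{\mathsf{all}}$ is $M$ with $\mathcal P$ enlarged to the power set of $W$.

**Lemma.** *For $H$ and $G$ as in Definition 3, every formula $s$ and every assignment $g$,*

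$$\mathcal V_g\,s^G=\|s\|^{H^G}_g.$$

**Proof:** For atoms this holds by Definition 3. Evaluating the operators of Definition 1 gives

$$\begin{aligned}
\mathcal V_g(\neg s)^G&=W\setminus\mathcal V_g\,s^G, &\mathcal V_g(s\vee t)^G&=\mathcal V_g\,s^G\cup\mathcal V_g\,t^G,\\
\mathcal V_g(\forall X\,s)^G&=\bigcap_{d\in D}\mathcal V_{[d/X]g}\,s^G, &\mathcal V_g(\forall P\,s)^G&=\bigcap_{A\in\mathcal P}\mathcal V_{[A/P]g}\,s^G,\\
\mathcal V_g(\Box_r s)^G&=\{w\mid R_r[w]\subseteq\mathcal V_g\,s^G\}.
\end{aligned}$$

These are the recursion equations for truth sets, so the claim follows by induction. ∎

In particular, $\models^{\mathrm{STT}}\mathrm{valid}\ \dot s$ holds exactly when $s$ is valid in all models of the form $H^{\mathsf{all}}$. This is the restricted faithfulness statement of [2].

Expand all abbreviations in a formula. Call it *universal* if every propositional quantifier lies under an even number of negations, and *existential* if every one lies under an odd number. Individual quantifiers are unrestricted.

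**Theorem 2 (Soundness of the plain embedding for universal formulas).** *If $s$ is universal and $\models^{\mathrm{STT}}\mathrm{valid}\ \dot s$, then $s$ is QKπ⁻-valid, and hence QKπ-valid.*

**Proof:** Let $M$ be a QKπ⁻ model and put $N=\mathrm{St}(M)^{\mathsf{all}}$. By the Lemma, $\|s\|^N_g=W$ for all $g$. It therefore suffices to prove that $\|t\|^N_g\subseteq\|t\|^M_g$ for universal $t$. We prove this by induction, together with the reverse inclusion for existential $t$.

Atoms have the same truth sets in both models. Negation exchanges the two classes and reverses inclusions. The clauses for $\vee$, $\Box_r$ and $\forall X$ are monotone. A formula $\forall P\,t$ is never existential. If it is universal, so is $t$, and passing from $N$ to $M$ intersects larger sets over fewer indices. ∎

The restriction cannot be relaxed to allow even one propositional quantifier of the wrong polarity, since $\theta$ has exactly one.

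**Theorem 3 (Completeness of the plain embedding).** *If $s$ is QKπ⁺-valid, and in particular if it is QKπ-valid, then $\models^{\mathrm{STT}}\mathrm{valid}\ \dot s$.*

**Proof:** Let $H$ be a Henkin model. In $H^{\mathsf{all}}$ we have $\mathcal P=D_\sigma$, so $\mathcal P$ contains the value of every term of type $\sigma$. By the Lemma, these values include all truth sets under admissible valuations. They also include the singletons, which are the values of $\lambda V.\,V=U$. Thus $H^{\mathsf{all}}$ is a QKπ⁺ model, and $\mathcal V_g\,\dot s=\|s\|_g=W$ for every assignment $g$. ∎

**Corollary.** *The equivalence $(*)$ holds for universal formulas. In particular, it holds for first-order multimodal logic and for quantifier-free multimodal logic.*

This confirms two of the three corollaries in [3]. The remaining one concerns the fragment with only propositional quantifiers, and $\theta$ refutes it.

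We now treat the whole language. For a formula $t$, let $\mathrm{adm}_t$ be the conjunction of $\mathsf{prop}\,P$ over all $P$ free in $t$, the empty conjunction being true. Let $\mathrm{Comp}$ consist of $\exists P\ \mathsf{prop}\,P$ and all formulas

$$\mathrm{adm}_t\supset\mathsf{prop}\ t^{\mathsf{prop}}.$$

**Theorem 4 (Soundness and completeness of the guarded embedding).** *For every formula $s$,*

$$\models^{\mathrm{QK}\pi}s\quad\text{if and only if}\quad\mathrm{Comp}\models^{\mathrm{STT}}\mathrm{adm}_s\supset\mathrm{valid}\ s^{\mathsf{prop}}.$$

*The same holds with standard models in place of Henkin models.*

**Proof:** Let $H$ be a Henkin model with $I\,\mathsf{prop}\neq\emptyset$. An assignment satisfies $\mathrm{adm}_t$ exactly when it agrees with an admissible valuation on the free variables of $t$. So the Lemma gives:

(a) $H\models\mathrm{Comp}$ if and only if $H^{\mathsf{prop}}$ is a QKπ model.

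(b) $H\models\mathrm{adm}_s\supset\mathrm{valid}\ s^{\mathsf{prop}}$ if and only if $s$ is valid in $H^{\mathsf{prop}}$.

By (a), the map $H\mapsto H^{\mathsf{prop}}$ sends models of Comp to QKπ models. Every QKπ model $M$ is the image of the standard model $\mathrm{St}(M)$, which satisfies Comp by (a). Now (b) gives both directions. ∎

## 5 Applying the Guarded Embedding with One Axiom

A theorem prover expects a finite input, whereas Comp is infinite. We can compress Comp by axiomatizing the recursion for truth sets. The idea is Kleene's [12], developed further by Craig and Vaught [7]. We address variables by their positions in a stack, in the manner of de Bruijn [6].

Assume that $S$ and SYM are finite, that $\mathrm{IV}=\{X_0,X_1,\dots\}$ and that $\mathrm{PV}=\{P_0,P_1,\dots\}$. Add a base type $\tau$ of stacks and the constants

$$\mathsf{ind}_{\tau\to\iota},\quad\mathsf{pr}_{\tau\to\sigma},\quad\mathsf{tl}_{\tau\to\tau},\quad\mathsf{It}_{(\tau\to\tau)\to o},\quad\mathsf{Df}_{(\tau\to\sigma)\to o}.$$

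The first two read the top entry of a stack, and $\mathsf{tl}$ removes it. Let $\mathrm{Ax}$ be the conjunction of the universal closures of the following formulas, for all $k$ and $r$.

1. $\mathsf{prop}\,P\supset\exists e'\,(\mathsf{ind}\,e'=X\wedge\mathsf{pr}\,e'=P\wedge\mathsf{tl}\,e'=e)$.
2. $\mathsf{It}(\lambda e.\,e)$ and $\mathsf{It}\,f\supset\mathsf{It}(\lambda e.\,f(\mathsf{tl}\,e))$.
3. $\mathsf{It}\,f\supset\mathsf{Df}(\lambda e.\,\mathsf{pr}(f\,e))$ and $(\bigwedge_i\mathsf{It}\,f_i)\supset\mathsf{Df}\bigl(\lambda e.\,k\,(\mathsf{ind}(f_1e))\cdots(\mathsf{ind}(f_ne))\bigr)$.
4. $(\mathsf{Df}\,m\wedge\mathsf{Df}\,m')\supset\bigl(\mathsf{Df}(\lambda e.\,\boldsymbol\neg(m\,e))\wedge\mathsf{Df}(\lambda e.\,m\,e\boldsymbol\vee m'e)\wedge\mathsf{Df}(\lambda e.\,\boldsymbol\Box\,r\,(m\,e))\bigr)$, with the last conjunct omitted if $S$ is empty.
5. $\mathsf{Df}\,m\supset\mathsf{Df}\bigl(\lambda e\,\lambda U.\,\forall e'\,(\mathsf{tl}\,e'=e\supset m\,e'\,U)\bigr)$.
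6. $\mathsf{Df}\,m\supset\mathsf{prop}(m\,e)$.

**Theorem 5.** *Under these assumptions, and in the type theory so extended, every formula $s$ satisfies*

$$\models^{\mathrm{QK}\pi}s\quad\text{if and only if}\quad\models^{\mathrm{STT}}(\mathrm{Ax}\wedge\mathrm{adm}_s)\supset\mathrm{valid}\ s^{\mathsf{prop}}.$$

**Proof:** The extension does not affect the Lemma or (b). It therefore suffices to show that the models $H^{\mathsf{prop}}$ with $H\models\mathrm{Ax}$ are exactly the QKπ models. We write constants for their denotations.

Let $M$ be a QKπ model. Extend $\mathrm{St}(M)$ to a standard model in which $D_\tau$ is the set of admissible valuations. Put $\mathsf{ind}\,g=g(X_0)$ and $\mathsf{pr}\,g=g(P_0)$, and let $\mathsf{tl}\,g$ send $X_i$ to $g(X_{i+1})$ and $P_i$ to $g(P_{i+1})$. Let $\mathsf{It}$ consist of the iterates of $\mathsf{tl}$, and $\mathsf{Df}$ of the functions $g\mapsto\|t\|_g$.

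Axioms 1–4 hold by construction, and axiom 6 is the QKπ condition. For axiom 5, suppose $t$ defines $m$. The required function is defined by $\forall X_0\forall P_0\,t$ with the index of each free variable lowered by one, after renaming bound variables to avoid capture.

Conversely, let $H\models\mathrm{Ax}$ and $\mathcal P=I\,\mathsf{prop}$. Axioms 2, 3 and 6 give $\mathsf{pr}\,e\in\mathcal P$ for all $e$, so $\mathcal P\neq\emptyset$. For $e\in D_\tau$ and $\nu:\mathrm{IV}\cup\mathrm{PV}\to\mathbb N$, define an admissible valuation by

$$e_\nu(X)=\mathsf{ind}(\mathsf{tl}^{\nu(X)}e),\qquad e_\nu(P)=\mathsf{pr}(\mathsf{tl}^{\nu(P)}e).$$

We show by induction on $t$ that the function $e\mapsto\|t\|_{e_\nu}$ lies in $\mathsf{Df}$ for every $\nu$. Axioms 2 and 3 handle atoms, and axiom 4 handles $\neg$, $\vee$ and $\Box_r$. For $\forall Z\,t$, with $Z$ of either sort, put $\nu'(Z)=0$ and $\nu'(Y)=\nu(Y)+1$ for $Y\neq Z$. By axiom 1, the valuations $e'_{\nu'}$ with $\mathsf{tl}\,e'=e$ are exactly the admissible valuations that agree with $e_\nu$ off $Z$. Hence

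$$\|\forall Z\,t\|_{e_\nu}=\bigcap_{\mathsf{tl}\,e'=e}\|t\|_{e'_{\nu'}},$$

and axiom 5 applies.

Finally, let $t$ and an admissible $g$ be given, and take $\nu(X_i)=\nu(P_i)=i$. Starting from any stack, finitely many uses of axiom 1 produce an $e$ such that $e_\nu$ agrees with $g$ on the free variables of $t$. Axiom 6 gives $\|t\|_g\in\mathcal P$. So $H^{\mathsf{prop}}$ is a QKπ model. ∎

## 6 Conclusion

A Henkin model contains every proposition definable in type theory, whereas a QKπ model need only contain those definable in the modal language. For this reason the plain embedding is complete for QKπ semantics but not sound in general. It remains sound for universal formulas. A guard with comprehension axioms separates the two domains and restores the equivalence for all formulas, by one induction and the use of standard models.

The proofs have not been mechanized, and we have run no prover experiments. The cost of the guard and its axioms in automated proof search remains to be measured.

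## References

1. C. Benzmüller. Faithful logic embeddings in HOL. arXiv:2502.19311, 2025.
2. C. Benzmüller. Proofs without nominals: Gödel's ontological argument, its shallow embedding, and the open questions of the Monatshefte Notes. arXiv:2609.36279, 2026.
3. C. Benzmüller and L. C. Paulson. *Quantified Multimodal Logics in Simple Type Theory.* SEKI Report SR–2009–02, arXiv:0905.2435, 2009. Journal version: *Logica Universalis* 7, 2013.
4. C. Benzmüller and D. Kirchner. First-order modal logic in HOL: deep and shallow embeddings with automated faithfulness. arXiv:2607.10880, 2026.
5. C. Benzmüller and D. Kirchner. Monadic second-order logic in HOL: deep and shallow with automated faithfulness. arXiv:2609.07345, 2026.
6. N. G. de Bruijn. Lambda calculus notation with nameless dummies. *Indagationes Mathematicae* 34, 1972.
7. W. Craig and R. L. Vaught. Finite axiomatizability using additional predicates. *Journal of Symbolic Logic* 23:289–308, 1958.
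8. Y. Ding and Y. Li. Some general completeness results for propositionally quantified modal logics. *Review of Symbolic Logic.*
9. K. Fine. Propositional quantifiers in modal logic. *Theoria* 36, 1970.
10. M. Fitting. Interpolation for first order S5. *Journal of Symbolic Logic* 67, 2002.
11. L. Henkin. Banishing the rule of substitution for functional variables. *Journal of Symbolic Logic* 18, 1953.
12. S. C. Kleene. Finite axiomatizability of theories in the predicate calculus using additional predicate symbols. *Memoirs of the American Mathematical Society* 10:27–68, 1952.
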